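# Functional Kernel Estimation of a Conditional Distribution Function on Quasi-Associated Random Fields: Uniform-in-Bandwidth Rates and Critical Covariance Decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the double-kernel estimator of a conditional distribution function at a fixed value $a$ of a functional covariate, based on $n$ identically distributed observations of a random field on $\mathbb Z^N$. We assume that the small-ball function $\phi_a$ and the conditional distribution functions are $\gamma$-Hölder, that two sites fall in a small ball with probability $O(\phi_a^{1+1/e})$, and that the kernel has bounded variation. Suppose that the quasi-association coefficients are $O(r^{-N\theta})$ with
$$\theta>\max\{2(1+s)/(1-s),\ e+2/\gamma\}.$$
Then the estimator has the almost complete rate known for independent data, simultaneously over all response levels, all response bandwidths and all small covariate bandwidths with $\phi_a(h)\ge cn^{-s}$. For every $\theta$ strictly below this threshold we construct a stationary counterexample. For coefficients $O(\exp(-cr^\beta))$, the condition $n\phi_a(h)\ge c(\log n)^{\max(1,2N/\beta-1)}$ suffices, and its order cannot be lowered when $\beta<N$. The upper bounds need no mixing, but they also cover strongly mixing fields with fast enough rates.

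**Keywords:** spatial data; conditional distribution function; quasi-association; uniform in bandwidth; almost complete convergence

## 1. Introduction

Functional data analysis treats each observation as a curve. When curves are recorded on a lattice, the accuracy of a local average depends on two things: how often a curve falls near the target, and how strongly such events cluster in space.

For independent curves, the kernel estimator of the conditional distribution function has the almost complete (a.co.) rate
$$h_K^{m_1}+h_H^{m_2}+\{\log n/(n\phi_a(h_K))\}^{1/2},$$
see [2]. Versions uniform in the covariate and in the bandwidth are given in [3] and [4]. For strongly mixing fields, Laksaci and Maref [6] obtained a.co. rates for conditional quantiles, in the spatial framework of Tran [5].

Quasi-association [7–9] measures dependence through covariances alone. It includes Gaussian, positively associated and negatively associated fields, and it does not imply mixing [10]. Kernel estimation for quasi-associated functional sequences is studied in [11,12], among others. The usual route to a.co. rates assumes exponential decay and applies the inequality of Kallabis and Neumann [13], which leads to conditions of the type $n\phi_a(h)\gg\log^5 n$. For polynomial decay, Ragache and Wintenberger [14] obtain uniform rates for density estimators that deteriorate with the dependence. Bouka [15] obtains bounds in probability for spatial functional nearest-neighbour regression.

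Our starting point is Theorem 1 of Belguerna, Daoudi, Bouaker, Aljohani and Mechab [1]. It states the rate above for a random field and one deterministic pair of bandwidth sequences. Their goal is quasi-association, but their hypotheses are strong mixing conditions. Their proof uses both mixing and exponentially decaying quasi-association coefficients (see (A12) and (A34) there).

We improve that theorem in three ways.

1. Quasi-association with polynomial decay suffices, and we find the critical exponent.
2. Under the same condition, the bound holds simultaneously in the response level and in both bandwidths. It therefore covers data-driven bandwidths.
3. For exponential decay we find the critical order of $n\phi_a(h)$. It is $\log n$ on the line and $\log^3n$ in the plane.

In exchange we assume that $\phi_a$ is Hölder and that the kernel has bounded variation. The counterexamples show that some regularity of $\phi_a$ is unavoidable under polynomial decay.

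The difficulty is that quasi-association controls only Lipschitz functions, while the estimator is built from indicators of shrinking sets. Smoothing these indicators, as in [17], normally costs powers of the smoothing scale. We avoid this cost by showing that a thin set is rarely visited often, even within a large block (Lemma A2). Steeper functions can then be treated with larger, better separated blocks. A random-sign argument (Lemma A1) makes uniformity in the bandwidth free.

The other tools are classical. They are spatial blocks [5], Newman's comparison of characteristic functions [18], the separation of short and long lags [20], and the reduction of conditional estimators to a bivariate empirical process [19]. Sharp covariance conditions for moments of associated sums go back to Birkel [16].

Section 2 defines the model, Section 3 gives the main result, Section 4 treats sharpness, and Section 5 concludes. The proofs are in Appendix A.

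## 2. Model Construction and Its Estimator

### 2.1. Model

Let $(\mathcal A_i,\mathcal B_i)$, $i\in\mathbb Z^N$, be identically distributed in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. We observe the field on $I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$ and write $n=n_1\cdots n_N$. The ratios $n_j/n_k$ are unrestricted. Fix $a\in\mathcal F$ and put
$$R_i=d(a,\mathcal A_i),\qquad \phi_a(r)=\mathbb P(R_i\le r),\qquad F^{a'}(b)=\mathbb P(\mathcal B_i\le b\mid\mathcal A_i=a').$$

Let $K_i=K(R_i/h_K)$ and $H_i(b)=H((b-\mathcal B_i)/h_H)$, with $H_i(b)=\mathbb 1\{\mathcal B_i\le b\}$ when $h_H=0$. The estimator is
$$F_K(a,b)=\frac{F_K^N(a,b)}{F_K^D(a)},\qquad F_K^N(a,b)=\frac{\sum_{i\in I_{\mathbf n}}K_iH_i(b)}{n\,\mathbb EK_{\mathbf 1}},\qquad F_K^D(a)=\frac{\sum_{i\in I_{\mathbf n}}K_i}{n\,\mathbb EK_{\mathbf 1}},\tag{1}$$
with $0/0=0$.

### 2.2. Spatial Dependence Measures

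Let $X_i=(R_i,\mathcal B_i)\in\mathbb X=[0,\infty)\times\mathbb R$. Distances between sites use the maximum norm, and Lipschitz constants use the $\ell^1$ norm. We assume that
$$|\operatorname{Cov}(f(X_E),g(X_{E'}))|\le\min(|E|,|E'|)\big\{\operatorname{Lip}(f)\operatorname{Lip}(g)\lambda(r)+\|f\|_\infty\|g\|_\infty\alpha(r)\big\}\tag{2}$$
for all finite sets $E,E'$ at distance at least $r\ge1$ and all bounded Lipschitz functions $f,g$. This covers two settings.

*Quasi-association.* Let $\mathcal F$ be a separable Hilbert space with its norm distance. Let $Z_i^k$ be the coordinates of $(\mathcal A_i,\mathcal B_i)$ in an orthonormal basis, and put $\lambda_{ij}=\sum_{k,l}|\operatorname{Cov}(Z_i^k,Z_j^l)|$. The field is quasi-associated [8,9] if
$$|\operatorname{Cov}(f(Z_E),g(Z_{E'}))|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\sum_{i\in E}\sum_{j\in E'}\lambda_{ij}$$
for disjoint finite sets of sites and bounded Lipschitz functions of finitely many coordinates. The map $d(a,\cdot)$ is 1-Lipschitz. Projecting on finitely many coordinates and passing to the limit gives (2) with
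$$\alpha=0,\qquad\lambda(r)=\sup_i\sum_{|j-i|\ge r}\lambda_{ij}.$$

*Strong mixing.* Conditions (5) and (6) of [1], with a nonincreasing rate $\varphi$, give (2) with $\lambda=0$ and $\alpha=C\varphi$.

## 3. Asymptotic Properties

### 3.1. Background Information and Assumptions

The letters $C,c$ denote positive constants that depend neither on $\mathbf n$ nor on the bandwidths. Fix $r_0>0$, $\gamma\in(0,1]$ and $e\ge1$.

**(H1)** $\phi_a(0)=0$, $0<\phi_a\le1/2$ on $(0,r_0]$, and $|\phi_a(r)-\phi_a(r')|\le C|r-r'|^\gamma$ on $[0,r_0]$.

**(H2)** Inequality (2) holds with one of the following rates:

- **(a)** $\lambda(r)\le Cr^{-N\theta}$ and $\alpha(r)\le Cr^{-N(\theta+2)}$;
- **(b)** $\lambda(r)+\alpha(r)\le C\exp(-cr^\beta)$ for some $\beta>0$.

**(H3)** $\sup_{i\ne j}\mathbb P(R_i\le r,R_j\le r)\le C\phi_a(r)^{1+1/e}$ for $r\le r_0$.

**(H4)** There are $m_1>0$ and $m_2\ge\gamma$ such that, for $d(a,a')\le r_0$ and $b,b'\in\mathbb R$,
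$$|F^{a'}(b)-F^a(b)|\le Cd(a,a')^{m_1},\qquad|F^{a'}(b)-F^{a'}(b')|\le C|b-b'|^{m_2}.$$

**(H5)** $K\ge0$ has bounded variation, vanishes outside $[0,1]$, and satisfies $K\ge c$ on $(0,1)$.

**(H6)** $H$ is a distribution function with $\int|t|^{m_2}\,dH(t)<\infty$.

**(H7)** A bandwidth $h$ is called *admissible* if $h\le r_0/2$ and $\phi_a(h)\ge\underline\phi_n$. Here $c_*>0$ and $s\in(0,1)$ are fixed, and
$$\underline\phi_n=c_*n^{-s}\ \text{ under (H2a)},\qquad\underline\phi_n=c_*n^{-1}(\log n)^{\max(1,\,2N/\beta-1)}\ \text{ under (H2b)}.$$

### 3.2. Main Result

**Theorem 1.** *Assume (H1)–(H7). Under (H2a), assume also that*
$$\theta>\theta^*:=\max\Big\{\frac{2(1+s)}{1-s},\ e+\frac2\gamma\Big\}.\tag{3}$$
*Then there are $C,\eta>0$ such that, on an event of probability at least $1-Cn^{-1-\eta}$,*
$$\sup_{b\in\mathbb R}|F_K(a,b)-F^a(b)|\le C\left\{h_K^{m_1}+h_H^{m_2}+\Big(\frac{\log n}{n\phi_a(h_K)}\Big)^{1/2}\right\}\tag{4}$$
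*for all admissible $h_K$ and all $h_H\ge0$ simultaneously. Since $\sum_{\mathbf n\in\mathbb N^N}n^{-1-\eta}<\infty$, the bound holds almost completely.*

For example, take $e=\gamma=m_1=1$ and $\phi_a(h)\asymp h$. The optimal bandwidth corresponds to $s=1/3$, and (3) reads $\theta>4$.

For the mixing fields of Section 2.2 with $\varphi(r)\le Cr^{-\delta}$, take $\theta=\delta/N-2$. Condition (3) becomes
$$1-s>4N/\delta\qquad\text{and}\qquad\delta/N>e+2+2/\gamma.$$
The bandwidth hypothesis of [1] requires $1-s>5N/\delta$. Our second condition is their $\delta>5N$ when $e=\gamma=1$, and is stronger otherwise. We claim no optimality within the class of mixing fields.

The proof of Theorem 1 starts from the decomposition
$$F_K(a,b)-F^a(b)=\frac{(F_K^N-\mathbb EF_K^N)+(\mathbb EF_K^N-F^a(b))+F^a(b)(1-F_K^D)}{F_K^D}.\tag{5}$$
The random terms are controlled by the local empirical process
$$\Delta(h)=\sup_{0\le r\le h,\ b\in\mathbb R}\Big|\sum_{i\in I_{\mathbf n}}\big(\mathbb 1\{R_i\le r,\mathcal B_i\le b\}-\mathbb P(R_i\le r,\mathcal B_i\le b)\big)\Big|.$$

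**Lemma 1.** *Under the assumptions of Theorem 1, with probability at least $1-Cn^{-1-\eta}$, we have $\Delta(h)\le C\sqrt{n\phi_a(h)\log n}$ for all admissible $h$.*

**Lemma 2.** *Under (H1), (H5) and (H6), for $0<h_K\le r_0$ and $h_H\ge0$,*
$$|F_K^D-1|+\sup_b|F_K^N-\mathbb EF_K^N|\le\frac{C\Delta(h_K)}{n\phi_a(h_K)}.$$

**Lemma 3.** *Under (H1) and (H4)–(H6), for the same bandwidths,*
$$\sup_b|\mathbb EF_K^N-F^a(b)|\le C(h_K^{m_1}+h_H^{m_2}).$$

Theorem 1 applies to any random bandwidth that is admissible. For nearest neighbours, admissibility can be guaranteed without knowing $\phi_a$ at small radii. Let $\phi_a^{-1}(t)=\min\{r:\phi_a(r)=t\}$.

**Corollary 1.** *Under the assumptions of Theorem 1 there is $C_1$ such that the following holds with probability at least $1-Cn^{-1-\eta}$. For every integer $k$ with $C_1n\underline\phi_n\le k\le n\phi_a(r_0/2)/2$ and every $h_H\ge0$, taking for $h_K$ the $k$-th smallest $R_i$ gives*
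$$\sup_b|F_K(a,b)-F^a(b)|\le C\big\{\phi_a^{-1}(2k/n)^{m_1}+h_H^{m_2}+\sqrt{(\log n)/k}\big\}.$$

## 4. A Sharpness Study

### 4.1. Result

**Theorem 2.** *Fix $N\ge1$, $e\ge1$ and $\gamma\in(0,1]$, and consider one of the following cases:*

1. *$s\in(0,1)$, $\omega(n)=n^{1-s}$ and $0<\theta<2(1+s)/(1-s)$;*
2. *$s\in(0,1)$, $\omega(n)=n^{1-s}$ and $0<\theta<e+2/\gamma$;*
3. *$0<\beta<N$, and $\omega$ is nondecreasing with $\omega(2n)\le C\omega(n)$, $\log n=o(\omega(n))$ and $\omega(n)=o((\log n)^{2N/\beta-1})$.*

*Then there are a strictly stationary quasi-associated field and deterministic bandwidths with $n\phi_a(h_K)\asymp\omega(n)$ that have the following properties.*

*The field satisfies (H1), (H3), and (H4) with $m_2=1$ and every $m_1$. It satisfies (H2a) in cases 1 and 2, and (H2b) in case 3, with $\alpha=0$. For $K=\mathbb 1_{[0,1]}$, $h_H=0$ and every $C$,*
$$\sum_{\mathbf n}\mathbb P\left(|F_K(a,\tfrac12)-F^a(\tfrac12)|>C\Big(\frac{\log n}{n\phi_a(h_K)}\Big)^{1/2}\right)=\infty,\tag{6}$$
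*even if the sum is restricted to $\max_kn_k\le2\min_kn_k$.*

In these examples $h_K\asymp(\omega(n)/n)^{1/\gamma}$. For large $m_1$ the bias term in (4) is negligible, so the conclusion of Theorem 1 fails. The same holds for $0<h_H\le n^{-3}$ if $dH$ is supported in $[-1,1]$, because the estimate then changes with probability at most $2n^{-2}$.

### 4.2. Design of the Fields

Each level $k\ge1$ has a side $p_k$, a volume $V_k=p_k^N$, a probability $q_k$, and masses $0<2u_k\le t_k\le1$. Their values are chosen in Appendix A. Take the following independent variables:

- $\mathcal B_i$ and $U_i$, uniform on $(0,1)$;
- labels $J_i$ with $\mathbb P(J_i=k)=2^{-k}$;
- a common array of Bernoulli($q_k$) *seeds* $\xi_{k,z}$, $z\in\mathbb Z^N$;
- for each site, a private copy of this array.

A seed $\xi_{k,z}=1$ covers the sites of label $k$ in the cube $z+\{0,\dots,p_k-1\}^N$. Site $i$ uses the common array if $\mathcal B_i\le1/2$, and its private array otherwise. With $k=J_i$, set
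$$W_i=\begin{cases}U_iu_k/t_k&\text{if $i$ is covered and }U_i\le t_k,\\U_i&\text{otherwise.}\end{cases}$$
Finally, let $a=0$ and let $\mathcal A_i$ be $W_i^{1/\gamma}$ times the first basis vector of $\mathcal F$.

The private arrays make $\mathcal A_i$ independent of $\mathcal B_i$, so the estimator has no bias. Nevertheless, only sites with small responses enter the ball in clusters. Cases 1 and 3 use one rare large cluster. Case 2 uses many small clusters, which inflate the variance.

## 5. Conclusions and Perspectives

Under (H1) and (H3)–(H7), the exponent $\theta^*$ separates validity from failure of the independent-data rate over quasi-associated fields. One rare cluster gives its first term, and variance inflation gives its second. Uniformity in the response level and in both bandwidths requires no faster decay than a single level and a single bandwidth sequence.

Three questions remain open. We have not treated the boundary case $\theta=\theta^*$. The threshold is a worst case over the hypotheses, and may be lower for special classes such as Gaussian fields. Finally, our results are pointwise in $a$.

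## Appendix A

Put $\kappa=2/\gamma$. Under (3), fix $\varepsilon\in(0,1)$ so small that
$$\varepsilon e(\theta+\kappa+3)\le\theta-\kappa-e,\qquad(2+\theta)\Big(\frac{1-s}2-3\varepsilon\Big)>2.\tag{A1}$$

Given a finite set $E\subset\mathbb Z^N$, a *$p$-cell* is a nonempty intersection of $E$ with a cube $p\mathbf j+\{0,\dots,p-1\}^N$. Its *colour* is $\mathbf j \bmod 2$. Distinct cells of the same colour are at distance greater than $p$.

For a Borel set $D\subset\mathbb X$, let $T(Q)=\#\{i\in Q:X_i\in D\}$, and let $T_p^*=T_p^*(D)$ be the maximum of $T(Q)$ over $p$-cells. Call $D$ *$\mu$-thin* if
$$\mathbb P\big(\operatorname{dist}(X_i,D)\le t^{1/\gamma}\big)\le c_0t\qquad\text{for all }t\ge\mu,$$
where $c_0$ is a fixed large constant. "Dyadic" means a power of two.

### A.1. Three Auxiliary Lemmas

**Lemma A1.** *Assume (2). Let $Q_1,\dots,Q_m\subset I_{\mathbf n}$ be at mutual distance at least $p$. Let $\mathcal G$ be a finite family of bounded functions on $\mathbb X$ with*
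$$\sum_{g\in\mathcal G}|g(x)-g(x')|\le\Gamma|x-x'|.$$
*Let $Y_{g,l}$ be a 1-Lipschitz function of $\sum_{i\in Q_l}g(X_i)$, and put $Z_g=\sum_l(Y_{g,l}-\mathbb EY_{g,l})$. Let $Z_g^*$ be the same sum formed from independent copies of the $Y_{g,l}$. Then, for $w>0$,*
$$\sum_g\mathbb P(|Z_g|\ge2w)\le\sum_g\mathbb P(|Z_g^*|>w)+Cn\{\Gamma^2w^{-2}\lambda(p)+|\mathcal G|^2\alpha(p)\}.$$

**Proof.** By telescoping, $|\mathbb E\exp(\mathrm itZ_g/w)-\mathbb E\exp(\mathrm itZ_g^*/w)|$ is at most a sum over $l$ of four terms $|\operatorname{Cov}(F_g,G_g)|$. Here $F_g$ is the sine or cosine of $tw^{-1}\sum_{l'<l}Y_{g,l'}$, and $G_g$ is the sine or cosine of $tw^{-1}Y_{g,l}$.

Let $\varsigma_g$ be the sign of this covariance, and let $\epsilon_g$ be independent symmetric signs. Then
$$\sum_g|\operatorname{Cov}(F_g,G_g)|=\mathbb E_\epsilon\operatorname{Cov}\Big(\sum_g\epsilon_g\varsigma_gF_g,\ \sum_g\epsilon_gG_g\Big).$$
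Both sums on the right are bounded by $|\mathcal G|$ and are $|t|\Gamma/w$-Lipschitz. Applying (2) and summing over $l$ gives
$$\sum_g\big|\mathbb E\exp(\mathrm itZ_g/w)-\mathbb E\exp(\mathrm itZ_g^*/w)\big|\le4n\{t^2\Gamma^2w^{-2}\lambda(p)+|\mathcal G|^2\alpha(p)\}.$$

Take a smooth $\Psi$ with $\mathbb 1_{[-1,1]}\le\Psi\le\mathbb 1_{(-2,2)}$. Then $\mathbb P(|Z_g|\ge2w)\le1-\mathbb E\Psi(Z_g/w)$ and $1-\mathbb E\Psi(Z_g^*/w)\le\mathbb P(|Z_g^*|>w)$. Fourier inversion completes the proof, because $\int(1+t^2)|\widehat\Psi(t)|\,dt<\infty$. ∎

**Lemma A2.** *Assume (H2a) with $\theta>\kappa$, and let $A\ge1$. There is $C_0=C_0(A,\varepsilon)$ such that, for every finite $E$, every $\mu$-thin $D$, every $\Lambda\ge2$, all dyadic $1\le p\le P\le\Lambda^A$ and every $y\ge P^N\mu$,*
$$\mathbb P\big(T_P^*>C_0(T_p^*+\Lambda^\varepsilon y)\big)\le C_0|E|\big\{\Lambda^{-A}+p^{-N(\theta-\kappa)}y^{-2-\kappa}\big\}.$$

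**Proof.** Put $Y=\Lambda^\varepsilon y$. If $P^N\le Y$, there is nothing to prove. If $(2p)^N\le Y<P^N$, replace $p$ by the largest dyadic $p'$ with $p'^N\le Y$. Then $T_{p'}^*\le Y$ and the right side decreases. We may therefore assume $(2p)^N>Y$.

Fix an integer $M\ge2$ with $\varepsilon M\ge2A+2$. Let $q\ge2$ be dyadic with
$$\Lambda^{\varepsilon/(2NM)}\le q<2\Lambda^{\varepsilon/(2NM)}.$$
The sides $p_j=\min(pq^j,P)$ reach $P$ in a number of steps bounded in terms of $A$, $\varepsilon$ and $N$.

Consider the step from $p_j$ to $p_{j+1}$. Put $t=y/p_j^N\ge\mu$ and $z=Y/q^N$. Call a $p_j$-cell $Q$ *heavy* if $T(Q)\ge z$, and define
$$f_Q=\min\Big\{1,\ z^{-1}\sum_{i\in Q}\big(1-t^{-1/\gamma}\operatorname{dist}(X_i,D)\big)_+\Big\}.$$
This function equals 1 when $Q$ is heavy, and it is $z^{-1}t^{-1/\gamma}$-Lipschitz. By thinness,
$$\mathbb Ef_Q\le c_0p_j^Nt/z=c_0q^N\Lambda^{-\varepsilon}\le C\Lambda^{-\varepsilon/2}.$$

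A product of such functions over disjoint cells has the same Lipschitz bound. Applying (2) repeatedly, $M$ given cells $Q_1,\dots,Q_M$ of one colour are all heavy with probability at most
$$C\Lambda^{-\varepsilon M/2}+\{z^{-2}t^{-\kappa}\lambda(p_j)+\alpha(p_j)\}\sum_l|Q_l|.$$
Using $\theta>\kappa$, and $(2p)^N>Y$ for the term in $\alpha$, the braces are at most
$$Cq^{2N}\Lambda^{-2\varepsilon}p^{-N(\theta-\kappa)}y^{-2-\kappa}.$$

Now sum over all choices of $M$ cells of one colour inside a common $p_{j+1}$-cell. Each cell occurs in at most $q^{NM}$ choices. Since $q^{NM}\le C\Lambda^{\varepsilon/2}$ and $q^{N(M+2)}\le C\Lambda^\varepsilon$, the sum is at most
$$C|E|\{\Lambda^{-A}+p^{-N(\theta-\kappa)}y^{-2-\kappa}\}.$$

Outside an event of this probability, every $p_{j+1}$-cell contains fewer than $2^NM$ heavy cells. Hence $T_{p_{j+1}}^*\le2^NM\,T_{p_j}^*+Y$. Iterating over the bounded number of steps proves the lemma. ∎

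**Lemma A3.** *Assume (H1), (H2a), (H3) and (A1). Let $0<h\le r_0$ and $\mu\le\phi=\phi_a(h)$. Let $D\subset[0,h]\times\mathbb R$ be $\mu$-thin, and let $|g|\le\mathbb 1_D$ with $\operatorname{Lip}(g)\le C\mu^{-(1+\varepsilon)/\gamma}$. Then, for every finite $E$,*
$$\operatorname{Var}\sum_{i\in E}g(X_i)\le C|E|\mu^\varepsilon.$$
*If $\mu\ge\phi^{A_0}$, the variance is also at most $C(A_0)|E|\phi$.*

**Proof.** Let $P$ be dyadic with $P^N\le\mu^{\varepsilon-1}<(2P)^N$. For each $i$ and each dyadic $r\ge P$, apply (2) to $g(X_i)$ and $\sum_{j\in E:\,r\le|j-i|<2r}g(X_j)$. The lags of at least $P$ contribute at most
$$C|E|\mu^{-\kappa(1+\varepsilon)}P^{-N\theta}\le C|E|\mu^{\theta(1-\varepsilon)-\kappa(1+\varepsilon)}\le C|E|\mu,$$
by (A1). Shorter lags join equal or adjacent $P$-cells, so they contribute at most $C\sum_Q\mathbb ET(Q)^2$, the sum being over $P$-cells. The first claim follows from
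$$\mathbb ET(Q)^2\le P^N\mathbb ET(Q)\le c_0|Q|\mu^\varepsilon.$$

For the second claim it suffices to show $\mathbb ET(Q)^2\le C|Q|\phi$. Let $p$ be dyadic with $p^N\le\phi^{-1/e}<(2p)^N$. By (H3), every set $Q'$ of at most $p^N$ sites satisfies
$$\mathbb ET(Q')^2\le|Q'|\phi+C|Q'|^2\phi^{1+1/e}\le C|Q'|\phi.\tag{A2}$$
This settles the case $P\le p$.

Otherwise apply Lemma A2 to the set $Q$, with $\Lambda=1/\phi$, $A=2A_0+1$ and $y=v\phi^\varepsilon$ for $v\ge1$. This is allowed because $y\ge\mu^\varepsilon\ge P^N\mu$. By (A1), $(\theta-\kappa)/e-\varepsilon(2+\kappa)\ge1$. Hence $\zeta=(T(Q)/C_0-T_p^*)_+$ satisfies
$$\mathbb P(\zeta>v)\le C|Q|\{\phi^{2A_0+1}+\phi\,v^{-2-\kappa}\},\qquad v\ge1.$$
Since $\zeta\le P^N\le\phi^{-A_0}$, integration gives $\mathbb E[\zeta^2\mathbb 1\{\zeta>1\}]\le C|Q|\phi$.

If $\zeta>0$, then $T_p^*\ge1$. Therefore $T(Q)\le2C_0T_p^*+C_0\zeta\mathbb 1\{\zeta>1\}$. Summing (A2) over the $p$-cells of $Q$ gives $\mathbb E(T_p^*)^2\le C|Q|\phi$, which completes the proof. ∎

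### A.2. Proof of Lemma 1

It suffices to prove, for large $n$ and uniformly over admissible $h$, that
$$\mathbb P\big(\Delta(h)>C\sqrt{n\phi\log n}\big)\le Cn^{-1-\eta},\qquad\phi=\phi_a(h).\tag{A3}$$
Indeed, let $h_j$ be the largest radius in $(0,r_0/2]$ with $\phi_a(h_j)=2^{-j}\phi_a(r_0/2)$. Only $O(\log n)$ of these radii are admissible. Every admissible $h$ satisfies $h\le h_j$ and $\phi_a(h_j)\le2\phi_a(h)$ for one of them, and $\Delta$ is nondecreasing. A union bound then gives the lemma, with a smaller $\eta$.

Write $S(g)=\sum_{i\in I_{\mathbf n}}(g(X_i)-\mathbb Eg(X_i))$.

**Step 1: strips.** The function $G(b)=\mathbb P(R_i\le r_0,\mathcal B_i\le b)$ is $\gamma$-Hölder by (H4). Given a resolution $\mu\le\phi$, put $\rho=\mu^{1/\gamma}$ and take a dyadic $\delta\in(\mu/2,\mu]$.

Partition $[0,h]$ into the intervals on which $\lfloor\phi_a/\delta\rfloor$ is constant. Partition $\mathbb R$ into those on which $\lfloor G/\delta\rfloor$ is constant. An interval $J$ of the first or second kind defines, respectively, the *strip*
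$$\{(x_1,x_2):x_1\le h,\ \operatorname{dist}(x_1,J)\le\rho\}\qquad\text{or}\qquad\{(x_1,x_2):x_1\le h,\ \operatorname{dist}(x_2,J)\le\rho\}.$$

There are at most $C/\mu$ strips. By Hölder continuity, all intervals except the last of each partition have length at least $c\rho$. Each point therefore lies in at most $C$ strips.

Every strip is $\mu$-thin. For $\rho\le t^{1/\gamma}\le r_0/4$, its $t^{1/\gamma}$-neighbourhood has probability at most $\delta+Ct$, and for larger $t$ the bound is trivial. In the same way, $[0,h]\times\mathbb R$ is $\phi$-thin.

For $r\le h$ and $b\in\mathbb R$, let $\underline r$ and $\underline b\ge-\infty$ be the left endpoints of their intervals, and let $D_r$ and $D_b'$ be their strips. Put
$$\chi_r(x)=\min\{1,(\underline r-x_1)_+/\rho\},\qquad\psi_b(x)=\min\{1,(\underline b-x_2)_+/\rho\}.$$
Then
$$|\mathbb 1\{x_1\le r,x_2\le b\}-\chi_r\psi_b|\le\mathbb 1_{D_r}+\mathbb 1_{D_b'}.\tag{A4}$$

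At a finer resolution $\mu'$, each interval splits into at most $2\mu/\mu'$ intervals, and each new strip lies in an old one. The change in $\chi_r$ vanishes outside $D_r$. The change in $\psi_b$, multiplied by $\chi_r$, vanishes outside $D_b'$.

**Step 2: occupation of strips under (H2a).** Put
$$\mu_k=\phi^{(1+\varepsilon)^k},\qquad y=\sqrt{n\phi}\,n^{-3\varepsilon},\qquad u=n^{2\varepsilon}y.$$
By (A1), for large $n$ and some $\eta\in(0,1/2)$, we have $y\ge1$ and $ny^{-2-\theta}\le Cn^{-1-2\eta}$.

Let $L$ be the first index with $\mu_L\le(2n)^{-N}$. Then $1\le L\le C\log\log n$ and $\mu_L\ge(2n)^{-2N}$. Level $k\ge1$ uses the strips and the functions $\chi_r^k,\psi_b^k$ of resolution $\mu_k$. Level 0 has the single strip $[0,h]\times\mathbb R$, and $\chi^0=\psi^0=0$.

Set $\mu_{-1}=1$, and let $P_k$ be dyadic with $P_k^N\le y/\mu_k<(2P_k)^N$. Cells are taken in $I_{\mathbf n}$. Since $P_L>n$, the whole of $I_{\mathbf n}$ is one $P_L$-cell. Fix $A$ so large that $P_L\le n^A$ and $n^{1-A}\mu_L^{-2}\le n^{-2}$.

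Apply Lemma A2 to each strip of each level $k=0,\dots,L$, with $\Lambda=n$, $p=P_{k-1}$ and $P=P_k$. Each application fails with probability at most
$$Cn\{n^{-A}+\mu_{k-1}^{\theta-\kappa}y^{-2-\theta}\}.$$
Level $k\ge1$ has at most $C\mu_{k-1}^{-1-\varepsilon}$ strips, and $\theta-\kappa\ge1+\varepsilon$. So all applications succeed on an event $\Omega$ with $\mathbb P(\Omega^c)\le CLn^{-1-2\eta}$.

Let $\tau_k$ be the maximum of $T_{P_k}^*(D)$ over the strips of level $k$, and put $\tau_{-1}=y\ge P_{-1}^N$. The strips are nested, so on $\Omega$ we have $\tau_k\le C_0(\tau_{k-1}+n^\varepsilon y)$. For large $n$ this gives
$$\max_{k\le L}\tau_k\le(2C_0)^{L+1}n^\varepsilon y\le u/2\qquad\text{on }\Omega.\tag{A5}$$

**Step 3: chaining under (H2a).** Write
$$\chi_r^L\psi_b^L=\sum_{k<L}\big\{(\chi_r^{k+1}-\chi_r^k)\psi_b^{k+1}+\chi_r^k(\psi_b^{k+1}-\psi_b^k)\big\}.\tag{A6}$$
Let $\mathcal G_k$ consist of the two kinds of summands of index $k$, as $r$ and $b$ vary. Each $g\in\mathcal G_k$ is bounded by 1, vanishes outside a strip of level $k$, and is $C\mu_k^{-(1+\varepsilon)/\gamma}$-Lipschitz.

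Choose $k_0$ with $\varepsilon(1+\varepsilon)^{k_0}\ge1$. Lemma A3 gives $\operatorname{Var}\sum_{i\in Q}g(X_i)\le|Q|\sigma_k^2$, where
$$\sigma_k^2=C\phi\quad(k\le k_0),\qquad\sigma_k^2=C\mu_k^\varepsilon\le C\phi\,2^{-\varepsilon(k-k_0)}\quad(k>k_0).$$
In particular, $\sum_k\sigma_k\le C\sqrt\phi$.

For $g\in\mathcal G_k$ and a $P_k$-cell $Q$, let $Y_{g,Q}$ be the centred sum of $g(X_i)$ over $Q$, clipped to $[-u,u]$. Clipping is 1-Lipschitz, so it does not increase the variance. By (A5) and $c_0P_k^N\mu_k\le u/2$, clipping has no effect on $\Omega$. Consequently
$$\Big|\sum_Q\mathbb EY_{g,Q}\Big|\le2n\,\mathbb P(\Omega^c)\le1.$$

Split $\mathcal G_k$ into at most $C/\mu_{k+1}$ groups, by fixing the interval of $b$ for summands of the first kind and the interval of $r$ for those of the second. Each group has at most $C/\mu_{k+1}$ members. By Step 1, at most $C\mu_k^{-\varepsilon}$ of them are nonzero at any given point. For $k=0$ this holds because $[0,h]$ has at most $C\mu_0^{-\varepsilon}$ intervals at level 1. Each group therefore satisfies the hypothesis of Lemma A1 with
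$$\Gamma=C\mu_k^{-\varepsilon-(1+\varepsilon)/\gamma}.$$

Apply Lemma A1 to each group and each colour, with
$$w_k=C'\big(\sigma_k\sqrt{n\log n}+u\log n\big)\ge y.$$
For large $C'$, Bernstein's inequality gives $\mathbb P(|Z_g^*|>w_k)\le2n^{-A}$. The comparison errors, summed over the groups, are at most
$$Cny^{-2-\theta}\big\{\mu_k^{\theta-\kappa-1-\varepsilon(\kappa+3)}+\mu_k^{\theta-1-3\varepsilon}\big\}\le Cny^{-2-\theta},$$
by (A1). Thus, outside an event of probability at most $CLn^{-1-2\eta}$, the event $\Omega$ occurs and
$$|S(g)|\le2^{N+1}w_k+1\qquad\text{for all }k<L\text{ and }g\in\mathcal G_k.$$

On this event, the remainder in (A4) at level $L$ contributes at most $2\tau_L+2c_0n\mu_L\le u+C$. With (A6) we obtain
$$\Delta(h)\le C\sqrt{n\log n}\sum_k\sigma_k+CLu\log n\le C\sqrt{n\phi\log n}.$$
This proves (A3) under (H2a).

**Step 4: the case (H2b).** If $\phi\ge n^{-1/2}$, apply the preceding steps with $s=1/2$ and a large $\theta$. Suppose now that $\phi<n^{-1/2}$, and use the single resolution $\mu=1/n$.

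Let $\mathcal G$ consist of the functions $\chi_r\psi_b$ and, for each strip $D$, the function $(1-\operatorname{dist}(\cdot,D)/\rho)_+$. The latter dominates $\mathbb 1_D$ and has mean at most $c_0/n$. By (A4),
$$\Delta(h)\le3\max_{g\in\mathcal G}|S(g)|+C.$$
The family has at most $Cn^2$ members. They take values in $[0,1]$, are $Cn^{1/\gamma}$-Lipschitz, and vanish for $x_1>h+\rho$. Moreover $\phi_a(h+\rho)\le C\phi$.

Take $p=\lceil(A\log n)^{1/\beta}\rceil$, $V=p^N$ and $w=C'\sqrt{n\phi\log n}$. Apply Lemma A1 to each single function $g$ and each colour, with $Y_Q=\sum_{i\in Q}g(X_i)$. For large $A$, the comparison errors total $O(n^{-2})$. It remains to prove $\mathbb P(|Z_g^*|>w)\le Cn^{-4}$.

Since $V\phi^{1/e}\le1$ for large $n$, (H3) gives $\mathbb EY_Q^2\le C|Q|\phi$. If $n\phi\ge V^2\log n$, Bernstein's inequality with $0\le Y_Q\le V$ gives the claim.

Otherwise $\phi<V^2(\log n)/n$. The event $Y_Q>1$ requires two sites of $Q$ in the ball of radius $h+\rho$, so
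$$\sum_Q\mathbb P(Y_Q>1)\le CnV\phi^{1+1/e}\le n^{-1/(2e)}.$$
Bernstein's inequality handles the variables $Y_Q\mathbb 1\{Y_Q\le1\}$, because $n\phi\ge c_*\log n$. Among independent copies, at least $M=\lceil8e\rceil$ of the $Y_Q$ exceed 1 with probability at most $n^{-4}$. Outside that event, the terms $Y_Q\mathbb 1\{Y_Q>1\}$ and their means contribute at most $(M+1)V$. Finally, (H7) gives
$$V^2\le C(\log n)^{2N/\beta}\le Cn\phi\log n,$$
so this contribution is at most $w/2$ for large $C'$. ∎

### A.3. Proofs of Lemmas 2 and 3, Theorem 1 and Corollary 1

**Proof of Lemma 2.** By (H5), $K(\cdot/h_K)$ is a mixture of indicators of intervals $[0,r]$ and $[0,r)$ with $r\le h_K$. The signed mixing measure has total variation bounded in terms of $K$ only. Also,
$$H_i(b)=\int\mathbb 1\{\mathcal B_i\le b-h_Ht\}\,dH(t).$$
The centred sum of the $K_iH_i(b)$ is therefore at most $C\Delta(h_K)$ in absolute value. Letting $b\to\infty$ gives the same bound for the $K_i$. Divide by $n\mathbb EK_{\mathbf 1}\ge cn\phi_a(h_K)$. ∎

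**Proof of Lemma 3.** We have $\mathbb E[H_i(b)\mid\mathcal A_i]=\int F^{\mathcal A_i}(b-h_Ht)\,dH(t)$. When $K_i\ne0$, this differs from $F^a(b)$ by at most $C(h_K^{m_1}+h_H^{m_2})$, by (H4) and (H6). Multiply by $K_i/\mathbb EK_{\mathbf 1}$ and take expectations. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1. If $F_K^D\ge1/2$, combine (5) with Lemmas 1–3. If $F_K^D<1/2$, Lemmas 1 and 2 imply $\log n/(n\phi_a(h_K))\ge c$. Then (4) holds because its left side is at most 1. ∎

**Proof of Corollary 1.** Put $h^-=\phi_a^{-1}(k/(2n))$ and $h^+=\phi_a^{-1}(2k/n)$. For large $C_1$ both are admissible, and Lemma 1 gives $\Delta(h^\pm)<k/2$. The ball of radius $h^-$ then holds fewer than $k$ observations, and the ball of radius $h^+$ holds more than $k$. Hence $h^-<h_K\le h^+$, and (4) applies. ∎

### A.4. Proof of Theorem 2

The field of Section 4.2 is strictly stationary. Since $\mathcal A_i$ and $\mathcal B_i$ are independent, (H4) holds with $m_2=1$ and every $m_1$.

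Put $\pi_k=q_kV_k$. Let $\eta_{k,i}$ indicate that $i$ lies in the cube of some common level-$k$ seed equal to 1, so that $\mathbb E\eta_{k,i}\le\pi_k$.

**Step 1: parameters.** Let $\nu_k=M_k^N$, where the integers $M_k$, with $M_{k+1}\ge2M_k$, will grow very fast. Put
$$u_k=\omega(\nu_k)/\nu_k,\qquad w_k=\sqrt{\omega(\nu_k)\log\nu_k},$$
and choose the other parameters as follows.

| | $t_k$ | $q_k$ | $V_k$ |
|---|---|---|---|
| Cases 1 and 3 | $1$ | $\nu_k^{-2}$ | $\asymp k2^kw_k$ |
| Case 2 | $2u_k^{1/e}$ | $u_k^{1+3\epsilon}$ | $\asymp u_k^{-1/e-2\epsilon}$ |

In case 2, $\epsilon>0$ satisfies $s(1+3\epsilon)<1$ and $\epsilon(1+2\theta)<(e+\kappa-\theta)/e$. Define
$$a_k=\pi_kt_k^2u_k^{-1-1/e},\qquad b_k=\begin{cases}V_k^{1+\theta}\pi_kt_k^{2+\kappa}&\text{in cases 1 and 2},\\\exp(p_k^\beta)V_k\pi_k&\text{in case 3}.\end{cases}$$

For fixed $k$, both quantities tend to 0 as $M_k\to\infty$:

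- In cases 1 and 3, $a_k\le V_k/\omega(\nu_k)^2$.
- In case 1, $b_k=V_k^{2+\theta}\nu_k^{-2}$, and $(2+\theta)(1-s)<4$.
- In case 3, $p_k^\beta=o(\log\nu_k)$, and $V_k\pi_k=V_k^2\nu_k^{-2}$.
- In case 2, $a_k\asymp u_k^\epsilon$ and $b_k\asymp u_k^{(e+\kappa-\theta)/e-\epsilon(1+2\theta)}$.

Also $p_k/M_k\to0$ in each case. Choose $M_k$ so large that $2u_k\le t_k\le1$, $\log\nu_k\ge2^k$, and each of $a_k$, $b_k$ and $p_k/M_k$ is at most $2^{-k}$. Since $t_k\ge u_k^{1/e}$, we then have $\pi_k\le\pi_kt_k/u_k\le2^{-k}$.

**Step 2: small balls.** The density of $W_i$ is at most $1+\sum_k\pi_kt_k/u_k\le2$, and $W_i\le U_i$. Hence $\phi_a(r)\asymp r^\gamma$, and (H1) holds for small $r_0$.

Given the common array $\xi$, the sites are independent, and
$$\mathbb P(W_i\le v\mid\xi)\le3v+\sum_k2^{-k}\eta_{k,i}\,t_k\min(1,v/u_k).$$
By Jensen's inequality, for $v\le1$ the second moment of the right side is at most
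$$Cv^2+Cv^{1+1/e}\sum_ka_k\le Cv^{1+1/e}.$$
The Cauchy–Schwarz inequality gives (H3).

**Step 3: quasi-association.** We use Harris's inequality [21]: two bounded nonincreasing functions of independent Bernoulli variables have nonnegative covariance. The domination argument that follows is the standard one for associated fields [10].

Let $f$ and $g$ be bounded Lipschitz functions of the field on disjoint finite sets $E$ and $E'$. Let bars denote conditional expectations given $\xi$. Conditional independence gives $\operatorname{Cov}(f,g)=\operatorname{Cov}(\bar f,\bar g)$.

Each $R_i$ is nonincreasing in $\xi$, and $\mathcal B_i$ does not depend on $\xi$. Hence the functions $\operatorname{Lip}(f)\sum_{i\in E}\bar R_i\pm\bar f$ are nonincreasing, and likewise for $g$. Harris's inequality, applied to the four choices of signs, yields
$$|\operatorname{Cov}(f,g)|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\sum_{i\in E}\sum_{j\in E'}\operatorname{Cov}(R_i,R_j).$$
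All other covariances between coordinates at distinct sites vanish. The field is therefore quasi-associated, with $\lambda_{ij}=\operatorname{Cov}(R_i,R_j)$.

Moreover, $\bar R_i$ equals a constant minus $\sum_kc_k\eta_{k,i}$, where $0\le c_k\le t_k^{1+1/\gamma}$. The levels are independent, and $\eta_{k,i}$ and $\eta_{k,j}$ are independent when $|i-j|\ge p_k$. Thus
$$\lambda(r)\le2^N\sum_{k:\,p_k>r}V_k\pi_kt_k^{2+\kappa}.$$
Since $\sum_kb_k<\infty$, the required form of (H2) holds.

**Step 4: reduction to a count.** Let $\mathcal N_k=\{M_k,\dots,2M_k-1\}^N$, a set of $\nu_k$ multi-indices. Put $h_K=u_k^{1/\gamma}$ for $\mathbf n\in\mathcal N_k$, and $h_K=(\omega(n)/n)^{1/\gamma}$ for all other $\mathbf n$. Then $n\phi\asymp\omega(n)$, where $\phi=\phi_a(h_K)$.

Fix $\mathbf n\in\mathcal N_k$. Let $N_-$ and $N_+$ count the sites in the ball with $\mathcal B_i\le1/2$ and $\mathcal B_i>1/2$, respectively. Then $F_K(a,\frac12)=N_-/(N_-+N_+)$.

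The count $N_+$ uses private arrays only, so it is binomial with parameters $n$ and $\phi/2$. By Bernstein's inequality, $|N_+-n\phi/2|\le Cw_k$ except with probability $n^{-2}$. If this holds and the event in (6) does not occur, then $|N_--n\phi/2|\le C'w_k$ for large $k$. It is therefore enough to show that, for every $C'$ and all large $k$,
$$\mathbb P(|N_--n\phi/2|>C'w_k)\ge c/\nu_k.\tag{A7}$$
Each $\mathcal N_k$ then contributes at least $c/2$ to the sum (6).

Call a site *sensitive* if $\mathcal B_i\le1/2$, $J_i=k$ and $u_k<U_i\le t_k$. These events are independent and have probability at least $2^{-k-2}t_k$. Put $l_k=2^{-k-3}t_kV_k$. In all three cases $l_k/\log\nu_k\to\infty$. By Chernoff's bound, with probability tending to 1, every cube of side $p_k$ inside $I_{\mathbf n}$ contains at least $l_k$ sensitive sites.

Condition on all variables except the common seeds of level $k$, and work on this event. Then
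$$N_-=N'+\#\{\text{covered sensitive sites in }I_{\mathbf n}\},$$
where $N'$ is fixed by the conditioning.

**Step 5: cases 1 and 3.** At most $C\nu_k$ level-$k$ seeds have cubes meeting $I_{\mathbf n}$, and at least $\nu_k/2$ have cubes inside it. Since $q_k=\nu_k^{-2}$, we have $N_-=N'$ with conditional probability at least $1/2$. We also have $N_-\ge N'+l_k$ with conditional probability at least $c/\nu_k$. Because $l_k\asymp kw_k$, for large $k$ one of these two events implies $|N_--n\phi/2|>C'w_k$. This proves (A7).

**Step 6: case 2.** We use the Kolmogorov–Rogozin inequality [22]. Write $\mathsf Q(Y,l)=\sup_x\mathbb P(x\le Y\le x+l)$. For independent variables $Y_j$ and $l,l'>0$,
$$\mathsf Q\Big(\sum_jY_j,\ l'\Big)\le C\Big(1+\frac{l'}l\Big)\Big\{\sum_j\big(1-\mathsf Q(Y_j,l)\big)\Big\}^{-1/2}.$$

Choose at least $c\nu_k/V_k$ disjoint cubes $Q_j^+\subset I_{\mathbf n}$ of side $2p_k$. Let $Q_j$ be the cube of side $p_k$ at the lower corner of $Q_j^+$. Seeds located in $Q_j$ affect only $Q_j^+$.

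Condition further on the common level-$k$ seeds located outside $\bigcup_jQ_j$. Call $j$ *clean* if none of those equal to 1 has a cube meeting $Q_j^+$. An index fails to be clean with probability at most $3^N\pi_k$. By Markov's inequality, at least half of the indices are clean with probability tending to 1.

Now $N_-$ is a constant plus $\sum_jY_j$, where $Y_j$ counts the sensitive sites newly covered by seeds in $Q_j$. The $Y_j$ are conditionally independent. For a clean $j$, either $Y_j=0$ or $Y_j\ge l_k$, and the second event has probability between $\pi_k/2$ and $\pi_k\le1/2$. Hence $1-\mathsf Q(Y_j,l_k/2)\ge\pi_k/2$.

The conditional probability that $|N_--n\phi/2|\le C'w_k$ is therefore at most
$$\frac{C(1+w_k/l_k)}{\sqrt{\nu_kq_k}}\le C\nu_k^{-(1-s(1+3\epsilon))/2}+C2^k\big(u_k^\epsilon\log\nu_k\big)^{1/2}.$$
This tends to 0, because $u_k=\nu_k^{-s}$ and $2^k\le\log\nu_k$. Thus (A7) holds, and the proof is complete. ∎
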